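# The optimal remainder bound in an existence result for weakly homogeneous variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Huang proved that a weakly homogeneous variational inequality with copositive leading term, on a closed convex set containing the origin, is solvable under three conditions at infinity: the remainder is never opposite to $x$, the natural residual diverges, and the remainder is no larger than that residual. We ask by what factor the last bound can be relaxed. For each feasible set and leading term we define an angle $\alpha\in[0,\pi/2]$ and prove that every factor below $1/\sin\alpha$ gives existence, even when the natural residual is replaced by the larger tangent residual. For every factor above $1/\sin\alpha$ we construct an unsolvable problem with the same feasible set and leading term. The construction always works for the tangent residual. It works for the natural residual if the recession problem has no nonzero boundary solution or if the degree is less than one, and an example shows that some restriction is needed. For polynomial equations on $\mathbb R^n$, quintic examples show that $1/\sin\alpha$ cannot be increased for any $\alpha>0$. In contrast, every finite factor suffices for such equations if $\alpha<\pi/2$ and the angle between the remainder and $-x$ stays away from zero.

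**Key words:** Weakly homogeneous map, variational inequality, copositivity, norm-coercivity, optimal constant.

**Mathematics Subject Classifications (2020):** 90C33, 47H11, 47J20

## 1 Introduction

Let $\mathbb H$ be a finite dimensional real Hilbert space, $C\subseteq\mathbb H$ a closed convex cone and $K\subseteq C$ a closed convex set. Following Gowda and Sossa [5], a continuous map $f:C\to\mathbb H$ is *weakly homogeneous* of degree $\gamma>0$ if $f=h+r$, where the *leading term* $h$ is continuous and positively homogeneous of degree $\gamma$, and the *remainder* satisfies $r(x)=o(\|x\|^\gamma)$ at infinity. The solution set of the associated variational inequality is
$$\mathrm{SOL}(f,K)=\{x\in K:\langle f(x),y-x\rangle\ge0\ \text{ for all }y\in K\}.$$

Throughout the paper we assume that
$$0\in K\qquad\text{and}\qquad\langle h(x),x\rangle\ge0\quad\text{for all }x\in K.\tag{1}$$
Let $\mathcal W(h)$ be the set of weakly homogeneous maps of degree $\gamma$ with leading term $h$. Let $K^\infty\subseteq K$ be the recession cone, and put
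$$S=\{u\in\mathrm{SOL}(h,K^\infty):\|u\|=1\}.$$
We write $\hat x=x/\|x\|$ and $t_+=\max\{t,0\}$. The phrase "for large $x$" means "for all $x\in K$ outside some bounded set". Interiors are taken in $\mathbb H$.

If $S=\emptyset$, then every $f\in\mathcal W(h)$ has a nonempty compact solution set [5]. Zheng and Huang [10] allowed $S\ne\emptyset$ by comparing the remainder with the *natural residual*
$$\nu_f(x)=\|x-\Pi_K(x-f(x))\|,$$
where $\Pi_K$ is the projection onto $K$. To state their result, we introduce the following conditions for $\theta\in[0,\pi/2]$ and $\kappa\ge1$.

- $(\mathrm B_\theta)$ For large $x$, either $r(x)=0$ or $\angle(r(x),-x)>\theta$.
- $(\mathrm N_\kappa)$ $\nu_f(x)\to\infty$ as $\|x\|\to\infty$ in $K$, and $\|r(x)\|\le\kappa\,\nu_f(x)$ for large $x$.

Their theorem says that (1), $(\mathrm B_0)$ and $(\mathrm N_1)$ make $\mathrm{SOL}(f,K)$ nonempty and compact. We ask how far the constant $1$ can be raised for a given pair $(h,K)$.

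Condition $(\mathrm N_\kappa)$ changes when $f$ is multiplied by a positive number, although the solution set does not. We therefore also use the *tangent residual*
$$\rho_f(x)=\mathrm{dist}(-f(x),N_K(x)),$$
where $N_K(x)$ is the normal cone. We write $(\mathrm T_\kappa)$ for $(\mathrm N_\kappa)$ with $\rho_f$ in place of $\nu_f$. Since $x=\Pi_K(x+n)$ for $n\in N_K(x)$, we have $\nu_f\le\rho_f$. Thus $(\mathrm N_\kappa)$ implies the scale-invariant condition $(\mathrm T_\kappa)$. For $K=\mathbb H$ both residuals equal $\|f(x)\|$.

The answer depends on one angle $\alpha=\alpha(h,K)$. If $S$ meets the boundary of $K^\infty$, then $\alpha=\pi/2$. Otherwise $h$ vanishes on $S$, and $\alpha$ is the largest angle between $h(v)$ and $v$ that can be maintained, in the limit, along a path approaching $S$. We prove that the optimal constant in $(\mathrm T_\kappa)$, under $(\mathrm B_\theta)$, is
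$$\frac1{\sin(\alpha-\theta)}\quad\text{if }\theta<\alpha,\qquad\text{and}\qquad\infty\quad\text{if }\theta\ge\alpha.$$
We also decide the borderline case. The same constant is optimal for $(\mathrm N_\kappa)$ if $S\subseteq\operatorname{int}K^\infty$ or $\gamma<1$.

The closest earlier work is [10]. Other existence results that allow $S\neq\emptyset$ assume copositivity of the whole map after a constant shift [3, 5, 7, 9]. Extensions to generalized variational inequalities appear in [11], and norm-coercivity is combined with Jacobian conditions in [1]. We know of no earlier determination of the optimal constant. The proof in [10] excludes a variant of the exceptional families of Isac, Bulavski and Kalashnikov [8]. In our range of constants such families can exist (Example 5.1), so we first rotate the leading term towards $x$. Three other devices used below are classical: the separation argument of Leray–Schauder continuation, the removal of a zero by pushing it to infinity, and counting real roots modulo two.

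Section 2 contains an alternative theorem. Section 3 gives the existence result and the matching counterexamples. Section 4 treats polynomial equations, Section 5 makes comparisons with related results, and Section 6 concludes.

## 2 An alternative theorem

We begin with three standard facts.

**Lemma 2.1.** *Let $f_t(x)$ be continuous in $(x,t)\in K\times[0,\infty)$, let $q\in\mathbb H$, and let $\Omega$ be a bounded open set containing $0$. Suppose that $\mathrm{SOL}(f_t,K)\cap\partial\Omega=\emptyset$ for all $t$. Suppose also that, for some $T$,*
$$\rho_{f_0}(x)>\|q\|\quad\text{and}\quad\langle f_T(x),x\rangle>0\qquad\text{for all }x\in K\cap\partial\Omega.$$
*Then $\mathrm{SOL}(f_0+q,K)\ne\emptyset$.*

**Proof.** Extend $f_t$ to $\mathbb H$ as $f_t\circ\Pi_K$. Join $f_0+q$ linearly to $f_0$, follow $f_t$ to $f_T$, and join $f_T$ linearly to the identity. No map $F$ in this homotopy has a solution on $\partial\Omega$. Indeed, a solution in the first part has $\rho_{f_0}(x)\le\|q\|$, and any solution has $\langle F(x),x\rangle\le0$ because $0\in K$.

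The zeros of $x-\Pi_K(x-F(x))$ are exactly the solutions, so the Brouwer degree of this map on $\Omega$ is constant along the homotopy. At the end the map is the identity, and the degree is $1$. ∎

**Lemma 2.2.** *Let $y_k\in K$, $\lambda_k\to\infty$, $y_k/\lambda_k\to v$, $-w_k\in N_K(y_k)$ and $w_k\to w$. Then $v\in K^\infty$, $w$ lies in the dual cone $(K^\infty)^*$, and $\langle w,v\rangle=0$. In particular, $w=0$ if $v\in\operatorname{int}K^\infty$.*

**Proof.** Convexity and closedness give $v\in K^\infty$. In $\langle w_k,y-y_k\rangle\ge0$, taking $y=y_k+d$ with $d\in K^\infty$ gives $\langle w,d\rangle\ge0$. Taking $y=0$ gives $\langle w,v\rangle\le0$. ∎

**Lemma 2.3.** *Let $Z\subseteq W\subseteq\mathbb H$, with $Z$ closed and $W$ open. Suppose that no continuous $\xi:[0,\infty)\to W$ satisfies $\|\xi(t)\|\to\infty$. Then every open ball $B$ lies in a bounded open set $\Omega$ with $\partial\Omega\cap Z=\emptyset$.*

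**Proof.** Cover $Z$ by open balls contained in $W$ so that each bounded set meets only finitely many of them. Add $B$ to this family, and call two balls adjacent if they intersect. The resulting graph is locally finite.

If the component of $B$ were infinite, König's lemma would give an infinite chain of distinct adjacent balls, and hence a path in $W$ tending to infinity. So the component is finite. Let $\Omega$ be the union of its balls. A point of $Z\cap\operatorname{cl}\Omega$ lies in a ball of the cover that meets $\Omega$, and therefore lies in $\Omega$. ∎

**Definition.** For $\omega>0$, an *$\omega$-path* is a continuous map $v:[0,\infty)\to K^\infty$ such that
$$\|v(t)\|=1,\qquad h(v(t))\ne0,\qquad\angle\big(h(v(t)),v(t)\big)>\omega\qquad\text{for all }t,$$
and $h(v(t))\to0$ as $t\to\infty$.

The cluster points of such a path as $t\to\infty$ lie in $S$. Its existence depends only on $h$ and $K$. Given $\theta$ and $\kappa$, we put
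$$\beta=\arcsin(1/\kappa),\qquad\omega=\theta+\beta.\tag{2}$$

**Theorem 2.1.** *Assume (1), $\omega<\pi/2$ and $S\subseteq\operatorname{int}K^\infty$. Let $f\in\mathcal W(h)$ satisfy $(\mathrm B_\theta)$ and $(\mathrm T_\kappa)$. Then either $\mathrm{SOL}(f+q,K)\ne\emptyset$ for all $q\in\mathbb H$, or there is an $\omega$-path.*

**Proof.** First, we define a correction $p$ on the closed cone $\{x\in C:\langle h(x),x\rangle\ge0\}$, which contains $K$. Put $p(x)=0$ if $h(x)=0$ or $\angle(h(x),x)=0$. Otherwise, let $p(x)$ point along the component of $x$ orthogonal to $h(x)$, with length
$$\|p(x)\|=\|h(x)\|\tan\min\{\angle(h(x),x),\beta\}.$$
This length tends to zero at the points where we put $p=0$, so $p$ is continuous. It is positively homogeneous of degree $\gamma$, and
$$\langle p,h\rangle=0,\qquad\langle p,x\rangle\ge0,\qquad\angle(h+p,x)=(\angle(h,x)-\beta)_+\ \text{ where }h\neq0.\tag{3}$$

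Choose a continuous function $\sigma$ from the unit sphere to $[0,1]$ that equals $1$ near the compact set $S$ and vanishes outside $\operatorname{int}K^\infty$. Put
$$f_t(x)=f(x)+s\,\sigma(\hat x)p(x)+\tau x,\qquad s=\min\{t,1\},\quad\tau=(t-1)_+,$$
where the middle term is $0$ at the origin. If $0\neq x\in\mathrm{SOL}(f_t,K)$, then $\langle f_t(x),x\rangle\le0$. By (1) and (3),
$$\tau\|x\|\le\|r(x)\|.\tag{4}$$
Hence, for $R>0$, the set
$$Z_R=\{x:\|x\|\ge R,\ x\in\mathrm{SOL}(f_t,K)\text{ for some }t\ge0\}$$
is closed.

Second, we locate its large points. Let $x_k\in\mathrm{SOL}(f_{t_k},K)$ with $\|x_k\|\to\infty$, $\hat x_k\to v$ and $\min\{t_k,1\}\to\bar s$. By (4),
$$\|x_k\|^{-\gamma}f_{t_k}(x_k)\to h(v)+\bar s\,\sigma(v)p(v).$$
If $\sigma(v)=0$, Lemma 2.2 gives $v\in S$. If $\sigma(v)>0$, it shows that this limit is zero. Then $h(v)=0$ by orthogonality, and again $v\in S$.

So for large $R$, every $x\in Z_R$ has $\sigma(\hat x)=1$ and lies in $\operatorname{int}K^\infty\subseteq\operatorname{int}K$. At such a point $f_t(x)=0$ for some $t$, that is,
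$$-f(x)=sp(x)+\tau x,\qquad-r(x)=h(x)+sp(x)+\tau x.\tag{5}$$
Enlarge $R$ so that $(\mathrm B_\theta)$ and $(\mathrm T_\kappa)$ apply on $Z_R$, and $\|f(x)\|=\rho_f(x)>0$ there.

Third, we examine (5). If $h(x)=0$, then $r(x)=f(x)=-\tau x\ne0$, contrary to $(\mathrm B_\theta)$. Hence $h(x)\ne0$. Taking the inner product with $h(x)$ gives $\|r(x)\|\ge\|h(x)\|$.

If $t<1$, then $\tau=0$ and $s\|p(x)\|<\|h(x)\|\tan\beta$, so
$$\frac{\|f(x)\|}{\|r(x)\|}=\frac{s\|p(x)\|}{\sqrt{\|h(x)\|^2+s^2\|p(x)\|^2}}<\sin\beta=\frac1\kappa .$$
This contradicts $(\mathrm T_\kappa)$. Hence $s=1$, and
$$\theta<\angle(-r(x),x)\le\angle(h(x)+p(x),x)=(\angle(h(x),x)-\beta)_+ .$$
It follows that $Z_R$ lies in the open set
$$W=\{x\in\operatorname{int}K^\infty:\ 0<\|h(x)\|<2\|r(x)\|,\ \angle(h(x),x)>\omega\}.$$

Finally, if $W$ contains a path $\xi$ tending to infinity, then $\hat\xi$ is an $\omega$-path, because
$$\|h(\hat\xi)\|<2\|r(\xi)\|/\|\xi\|^\gamma\to0.$$
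Otherwise, fix $q$ and take an open ball about $0$, of radius at least $R$, outside which $\rho_f>\|q\|$. Lemma 2.3 gives a bounded open set $\Omega$ containing this ball with $\partial\Omega\cap Z_R=\emptyset$. Lemma 2.1, with $T$ large, gives a solution for $f+q$. ∎

## 3 An existence result and its converse

With $\omega$ as in (2), consider the following condition on $(h,K)$.

- $(\mathrm A_\omega)$ Either $\omega\ge\pi/2$, or else $S\subseteq\operatorname{int}K^\infty$ and there is no $\omega$-path.

**Theorem 3.1.** *Assume (1) and $(\mathrm A_\omega)$. If $f\in\mathcal W(h)$ satisfies $(\mathrm B_\theta)$ and either $(\mathrm T_\kappa)$ or $(\mathrm N_\kappa)$, then $\mathrm{SOL}(f+q,K)$ is nonempty and compact for every $q\in\mathbb H$.*

**Proof.** We may assume $(\mathrm T_\kappa)$. The solution set is closed, and it is bounded because its points satisfy $\rho_f(x)\le\|q\|$. If $\omega<\pi/2$, it is nonempty by Theorem 2.1.

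Let $\omega\ge\pi/2$, so that $\cos\theta\le1/\kappa$, and put $f_t(x)=f(x)+tx$. A large $x\in\mathrm{SOL}(f_t,K)$ would satisfy
$$0<\rho_f(x)\le t\|x\|\le-\langle r(x),\hat x\rangle<\|r(x)\|\cos\theta\le\|r(x)\|/\kappa,$$
contrary to $(\mathrm T_\kappa)$. Now apply Lemma 2.1 to a large ball. ∎

The theorem of [10] is the case $\theta=0$, $\kappa=1$. The next result shows that $(\mathrm A_\omega)$ is necessary for each individual pair $(h,K)$.

**Theorem 3.2.** *Assume (1), and suppose that $(\mathrm A_\omega)$ fails. Then there is $f\in\mathcal W(h)$ that satisfies $(\mathrm B_\theta)$ and $(\mathrm T_\kappa)$ and has $\mathrm{SOL}(f,K)=\emptyset$. If moreover $S\subseteq\operatorname{int}K^\infty$ or $\gamma<1$, then $f$ can be chosen to satisfy $(\mathrm N_\kappa)$.*

We need two lemmas. Call a continuous field of unit vectors $g:K\to\mathbb H$ *admissible* if for each $x\in K$ there is $\lambda>0$ with $x-\lambda g(x)\in K$. In that case $\langle n,g(x)\rangle\ge0$ for $n\in N_K(x)$, and so
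$$\rho_f(x)\ge\langle f(x),g(x)\rangle.\tag{6}$$

**Lemma 3.1.** *Let $g$ be admissible. Let $r$ be defined and continuous for large $x$, with $r(x)=o(\|x\|^\gamma)$ and $\langle h(x)+r(x),g(x)\rangle>0$. Then some $f\in\mathcal W(h)$ equals $h+r$ for large $x$ and has $\mathrm{SOL}(f,K)=\emptyset$.*

**Proof.** On $K$ put $f=\zeta(h+r)+(1-\zeta)g$, where the continuous function $\zeta:K\to[0,1]$ is $0$ on a sufficiently large ball and $1$ outside a larger one. Then $\langle f,g\rangle>0$ on $K$, so there is no solution by (6).

Extend $f$ to $C$ by $f(x)=h(x)+(f-h)(\Pi_Kx)$. Since $\|\Pi_Kx\|\le\|x\|$, the extension lies in $\mathcal W(h)$. ∎

**Lemma 3.2.** *Let $U\subseteq\mathbb H$ be open, and let $\xi:[0,\infty)\to U$ be continuous with $\|\xi(t)\|\to\infty$. Then there is a continuous map $\Phi:\mathbb H\to\mathbb H\setminus\{\xi(0)\}$ that equals the identity outside $U$.*

**Proof.** Choose $0=t_0<t_1<\cdots\to\infty$ and open balls $B_j\subseteq U$, of radius at most $1$, containing $\xi(t_{j-1})$ and $\xi(t_j)$. Let $\phi_j$ be a homeomorphism of $\mathbb H$ that is the identity outside $B_j$ and sends $\xi(t_j)$ to $\xi(t_{j-1})$.

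Each bounded set meets only finitely many $B_j$. Hence the maps $\Phi_j=\phi_1\circ\cdots\circ\phi_j$ are eventually independent of $j$ on each bounded set, and their limit $\Phi$ is continuous. Since $\Phi_j^{-1}(\xi(0))=\xi(t_j)$ tends to infinity, $\Phi$ omits $\xi(0)$. ∎

**Proof of Theorem 3.2.** We have $\omega<\pi/2$, and hence $\kappa>1$. By Lemma 3.1, it suffices to construct an admissible $g$, to define $r$ for large $x$, and to verify the required estimates for $f=h+r$ there.

**Case 1: $S\subseteq\operatorname{int}K^\infty$.** There is an $\omega$-path $v$. After deleting an initial part, we may assume that it lies in $\operatorname{int}K^\infty$. Put
$$\eta=\tfrac12\min\{1,\gamma\},\qquad\xi(t)=\|h(v(t))\|^{-1/(\gamma-\eta)}\,v(t).$$
Then $\|\xi(t)\|\to\infty$ and $\|h(\xi(t))\|=\|\xi(t)\|^\eta$. The image of $\xi$ is closed in $\mathbb H$ and lies in the open set
$$W=\Big\{x\in\operatorname{int}K^\infty:\ \tfrac12\|x\|^\eta<\|h(x)\|<2\|x\|^\eta,\ \angle(h(x),x)>\omega\Big\}.$$
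Choose a continuous $\varphi:\mathbb H\to[0,3]$ equal to $3$ on this image and to $0$ outside $W$. Let $\Phi$ be given by Lemma 3.2 for $U=\{\varphi>2\}$.

*The field.* Let $x_0=\xi(0)$. Choose a continuous, compactly supported $\chi:\mathbb H\to[0,1]$ with $\chi(x)=1$ for $\|x\|\le\|x_0\|$. The map $E(x)=x-\chi(x)x_0$ vanishes only at $x_0$, so
$$g(x)=E(\Phi(x))/\|E(\Phi(x))\|$$
is continuous. It is admissible, since $U\subseteq\operatorname{int}K$, and outside $U$ we have $x-\|E(x)\|g(x)=\chi(x)x_0\in K$. Also, $g(x)=\hat x$ for large $x\notin U$.

*The remainder.* Suppressing the argument $x$, put
$$\mu=\frac{\kappa^2}{\kappa^2-1},\qquad c=-\mu h,\qquad d=\frac{\|c\|}{\kappa},\qquad M=4\mu\|x\|^\eta.$$
On $W$ we have $0<d<\|c\|<M/2$. Direct expansion gives, for all $z\in\mathbb H$,
$$\kappa^2\|h+z\|^2-\|z\|^2=(\kappa^2-1)\big(\|z-c\|^2-d^2\big),\qquad\|h+c\|=d/\kappa.\tag{7}$$
For large $x$ define
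$$r=\begin{cases}\varphi c+M\hat x,&0\le\varphi\le1,\\ c+\big((2-\varphi)M+(\varphi-1)d\big)\hat x,&1\le\varphi\le2,\\ c+d\,g,&2\le\varphi\le3.\end{cases}$$
This map is continuous, and $\|r\|<2M=o(\|x\|^\gamma)$. We claim that
$$\langle f,g\rangle>0,\qquad\angle(r,-x)>\theta,\qquad\|r\|\le\kappa\|f\|.\tag{8}$$

- Outside $W$ we have $r=M\hat x$ and $\langle f,\hat x\rangle\ge M$, which gives (8).
- On $W\cap\{\varphi\le1\}$ we have $\langle r,\hat x\rangle>0$, which gives the first two assertions. Also $\|r-c\|\ge M-\|c\|>d$, so the third follows from (7).
- On $\{\varphi\ge1\}$ we have $r=c+sg$ with $s\ge d$. Hence (7) gives the third assertion, and also $\langle f,g\rangle\ge d-d/\kappa>0$. The vector $c+dg$ makes an angle at most $\beta$ with $c$, while $\angle(c,-x)>\theta+\beta$. So $\angle(c+dg,-x)>\theta$. We obtain $r$ from $c+dg$ by adding a nonnegative multiple of $x$, which does not decrease this angle.

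Moreover, $\|f\|\ge M$ outside $W$, and $(1+\kappa)\|f\|\ge\|h\|>\frac12\|x\|^\eta$ on $W$. Thus $\|f(x)\|\to\infty$.

*The natural residual.* To obtain $(\mathrm N_\kappa)$, it remains to show that for large $x$ either $\nu_f(x)\ge2M$ or $\nu_f(x)=\|f(x)\|$. Suppose both fail along a sequence with $\|x_k\|\to\infty$ and $\hat x_k\to u$. Put $y_k=\Pi_K(x_k-f(x_k))$ and $e_k=x_k-y_k$. Since $e_k=O(\|x_k\|^\eta)$,
$$\frac{y_k}{\|x_k\|}\to u,\qquad\frac{f(x_k)-e_k}{\|x_k\|^\gamma}\to h(u),\qquad e_k-f(x_k)\in N_K(y_k).$$
Lemma 2.2 gives $u\in S\subseteq\operatorname{int}K^\infty$. So eventually $y_k\in\operatorname{int}K$ and $e_k=f(x_k)$, a contradiction.

**Case 2: some $u\in S$ lies on the boundary of $K^\infty$.** There is a unit vector $b\in(K^\infty)^*$ with
$$\langle b,u\rangle=0,\qquad h(u)=\|h(u)\|\,b.$$
Indeed, normalize $h(u)$ if it is nonzero, and otherwise use a supporting hyperplane at $u$.

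The cluster points of $\hat x$ at infinity in $K$ lie in $K^\infty$. So we can choose a continuous $\delta:[0,\infty)\to(0,1]$ tending to zero so slowly that $\langle b,\hat x\rangle\ge-\delta(\|x\|)^2$ for large $x$. If $\gamma<1$, we also require $R^{\gamma-1}=o(\delta(R))$ as $R\to\infty$. Below, $\delta$ means $\delta(\|x\|)$.

*The field.* Put $Y(0)=u$ and, for $x\ne0$,
$$\chi(x)=\min\big\{1,(2-\|\hat x-u\|/\delta)_+\big\},\qquad Y(x)=\big((1+\delta)\chi(x)\|x\|+(1-\|x\|)_+\big)u.$$
The map $Y:K\to K$ is continuous. It takes values on the ray through $u$ and moves every point of that ray outwards, so it has no fixed point. Hence $g=(x-Y)/\|x-Y\|$ is admissible.

For $\|x\|\ge1$ we have
$$\|x-Y(x)\|\ge\tfrac12\delta\|x\|.\tag{9}$$
If $\|\hat x-u\|\le\delta$, this follows from $\|Y\|=(1+\delta)\|x\|$. Otherwise it follows from
$$\|\hat x-u\|\le\|\hat x-su\|+|s-1|\le2\|\hat x-su\|\qquad(s\ge0).$$

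Since $\langle b,Y\rangle=0$, (9) gives $\langle b,g\rangle\ge-2\delta$ for large $x$. For large $x$ with $\chi(x)=0$, we have $g=\hat x$ and $\langle h,g\rangle\ge0$. Where $\chi>0$, we have $\|\hat x-u\|<2\delta$, and so
$$\|x\|^{-\gamma}\langle h(x),g(x)\rangle\ge-2\delta\|h(u)\|-\|h(\hat x)-h(u)\|=-o(1).$$
We can therefore choose a positive continuous function $M=M(\|x\|)$ with
$$M\to\infty,\qquad M=o(\|x\|^\gamma),\qquad\langle h,g\rangle\ge-o(M).$$

*The remainder.* Since $\omega<\pi/2$, there is $\psi$ with $\theta<\psi<\arccos(1/\kappa)$. Put
$$r=Mz,\qquad z=g\cos\psi+b\sin\psi.$$
Let $a=\langle b,g\rangle$, so that $\|z\|^2=1+2a\sin\psi\cos\psi$. If $a\ge0$, squaring shows that
$$\|z\|\ge1,\qquad\langle z,g\rangle\ge\|z\|\cos\psi,\qquad\langle z,b\rangle\ge\|z\|\sin\psi.$$
If $-2\delta\le a<0$, these inequalities hold up to $o(1)$. Consequently
$$\angle(r,-x)\ge\angle(b,-x)-\angle(r,b)\ge\psi-o(1),\qquad\langle f,g\rangle\ge(\cos\psi-o(1))\|r\|,\tag{10}$$
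and $\|r\|\to\infty$. Since $\psi>\theta$ and $\kappa\cos\psi>1$, (6) and (10) give $(\mathrm B_\theta)$ and $(\mathrm T_\kappa)$. They also give $\langle f,g\rangle>0$ for large $x$.

*The natural residual for $\gamma<1$.* Put $e=x-\Pi_K(x-f(x))$. Testing the projection inequality at $Y(x)$ gives $\langle e-f,\,Y-x+e\rangle\le0$. Hence
$$\langle f,x-Y\rangle\le\|e\|\big(\|x-Y\|+\|f\|\big).$$
By (9) and the choice of $\delta$, we have $\|f\|=O(\|x\|^\gamma)=o(\|x-Y\|)$. So $\nu_f\ge(1-o(1))\langle f,g\rangle$, and (10) gives $(\mathrm N_\kappa)$. ∎

We now define the angle $\alpha=\alpha(h,K)$. If $S\not\subseteq\operatorname{int}K^\infty$, put $\alpha=\pi/2$. Otherwise, let $\alpha$ be the supremum of all $\omega>0$ for which an $\omega$-path exists, with $\alpha=0$ if there are none. By (1), $\alpha\le\pi/2$. Condition $(\mathrm A_\omega)$ holds for $\omega>\alpha$ and fails for $\omega<\alpha$, so the two theorems give the following.

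**Corollary 3.1.** *Assume (1). Let $\kappa^*$ be the supremum of all $\kappa\ge1$ such that $(\mathrm B_\theta)$ and $(\mathrm T_\kappa)$ imply $\mathrm{SOL}(f,K)\neq\emptyset$ for every $f\in\mathcal W(h)$. Then*
$$\kappa^*=\begin{cases}1/\sin(\alpha-\theta),&\theta<\alpha,\\ \infty,&\theta\ge\alpha.\end{cases}$$
*The corresponding supremum for $(\mathrm N_\kappa)$ is at least $\kappa^*$. It equals $\kappa^*$ if $S\subseteq\operatorname{int}K^\infty$ or $\gamma<1$.*

For a polynomial $h$ with $S\subseteq\operatorname{int}K^\infty$, the angle can be computed without paths:
$$\alpha=\lim_{\varepsilon\downarrow0}\ \sup\big\{\angle(h(v),v):\ \|v\|=1,\ \mathrm{dist}(v,S)<\varepsilon,\ h(v)\ne0\big\},\tag{11}$$
where $\sup\emptyset=0$. The inequality "$\le$" is immediate. Conversely, if $\omega>0$ is less than the right side, then some $u\in S$ lies in the closure of the semialgebraic set
$$\{v:\|v\|=1,\ \langle h(v),v\rangle<\|h(v)\|\cos\omega\}.$$
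By the curve selection lemma [2, Theorem 2.5.5], a continuous curve in this set converges to $u$. Its final part is an $\omega$-path.

For symmetric tensors there are no intermediate angles.

**Corollary 3.2.** *Let $0\in K$ and $h=\nabla P$, where $P$ is a nonzero form of degree $m\ge2$ that is nonnegative on $K$. If $S\ne\emptyset$, then $\alpha=\pi/2$. Thus, under $(\mathrm B_0)$, the constant $1$ is optimal in $(\mathrm T_\kappa)$. It is also optimal in $(\mathrm N_\kappa)$ if $S\subseteq\operatorname{int}K^\infty$.*

**Proof.** Euler's identity $\langle h(x),x\rangle=mP(x)$ gives (1). We may assume $S\subseteq\operatorname{int}K^\infty$. Take $u\in S$ and a vector $d$ with $P(d)\ne0$. Since $P(u)=0$, we have $P(u+td)=ct^k+O(t^{k+1})$ with $c\ne0$ and $k\ge1$.

At $x=u+td$, as $t\downarrow0$, we have $\langle h(x),x\rangle=O(t^k)$ and $\langle h(x),d\rangle\sim kct^{k-1}$. Hence $\angle(h(x),x)\to\pi/2$, and (11) applies. ∎

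## 4 Polynomial equations

The remainders constructed above are only continuous. In this section $K=C=\mathbb R^n$ and $f$ is a polynomial map. Then $S$ is the set of unit zeros of $h$, the angle is given by (11), and $\nu_f=\rho_f=\|f\|$.

Under the original condition $(\mathrm B_0)$, the constant $1/\sin\alpha$ cannot be increased even in this class.

**Example 4.1.** Fix $\alpha\in(0,\pi/2]$ and $L=50/\sin\alpha$. Identify $\mathbb R^2$ with $\mathbb C$ by $z=x_1+ix_2$, and put
$$f(z)=z\big(e^{i\alpha}x_2^4+x_2^2-Lx_1x_2\big)-i(1+|z|^2).$$
The leading term $h(z)=e^{i\alpha}x_2^4z$ is copositive, and its angle is $\alpha$. For $z\ne0$ put $m=1+|z|^{-2}$ and
$$w=\frac{r(z)}z=x_2^2-Lx_1x_2-mx_2-imx_1,\qquad\text{so that}\qquad\frac{f(z)}z=e^{i\alpha}x_2^4+w.$$

- *Condition $(\mathrm B_0)$ holds.* The number $w$ is real only if $x_1=0$, and then $w=x_2^2-mx_2>0$ for large $|z|$.

- *Condition $(\mathrm N_\kappa)$ holds for every $\kappa>1/\sin\alpha$.* We have $|w|\ge|x_1|$, and $w\sim x_2^2$ if $|z|\to\infty$ with $x_1$ bounded. So $|w|\to\infty$. Take a sequence tending to infinity along which $x_2^4/|w|\to\ell\in[0,\infty]$.

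  If $\ell=0$ or $\ell=\infty$, then $|r|/|f|$ tends to $1$ or $0$, respectively. Otherwise $|x_2|\to\infty$ and $w=O(x_2^4)$. The real part of $w$ then gives $x_1=O(|x_2|^3)$, so $\operatorname{Im}w=o(|w|)$. Hence
  $$|e^{i\alpha}x_2^4+w|\ge|\operatorname{Im}(e^{-i\alpha}w)|=(\sin\alpha+o(1))|w|.$$
  Thus $\limsup|r|/|f|\le1/\sin\alpha$, and $|f|\to\infty$.

- *The map has no zero.* We have $f(0)=-i$. At a zero $z\ne0$, the imaginary part of $f/z$ gives $mx_1=x_2^4\sin\alpha$. So $x_2\ne0$ and $x_1>0$. The real part gives
  $$x_2^3\cos\alpha+x_2=Lx_1+m>1.$$
  Therefore $x_2>1/2$ and $m<5$. But then $Lx_1>10x_2^4>x_2^3+x_2$, a contradiction.

Taking $\alpha=\pi/2$ shows that the bound $\|r\|\le\nu_f$ of [10] cannot in general be replaced even by $\|r\|\le(1+o(1))\nu_f$.

The situation changes if the angle condition holds with any positive margin.

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be a polynomial map of positive degree whose leading term is copositive on $\mathbb R^n$ and has $\alpha<\pi/2$. If $f$ satisfies $(\mathrm B_\theta)$ for some $\theta>0$ and $(\mathrm N_\kappa)$ for some finite $\kappa$, then its Brouwer degree on large balls is odd. In particular, $f$ is surjective.*

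**Proof.** For $x\ne0$ put $h_\parallel=\langle h,\hat x\rangle\hat x$ and $h_\perp=h-h_\parallel$. The expression
$$G_s(x)=\|x\|^2\,(r+h_\parallel+s\,h_\perp)$$
is polynomial in $(x,s)$, and $G_1=\|x\|^2f$.

First, let $|s-1|<1/(2+2\kappa)$. For large $x$ we have $\|h\|\le(1+\kappa)\|f\|$, and hence $\|G_s-G_1\|\le\frac12\|G_1\|$. So $G_s$ is proper and has the same Brouwer degree as $f$.

Second, we show that $G_s$ is proper and has degree $1$ for all small $s>0$. By (11), there are an open neighbourhood $V$ of $S$ in the sphere and a number $A>0$ such that $\|h_\perp\|\le A\|h_\parallel\|$ when $\hat x\in V$. Fix $0<s<\min\{1,\sin\theta/(2A)\}$. For large $x$ and all $\tau\ge0$, condition $(\mathrm B_\theta)$ gives
$$\|r+h_\parallel+\tau\hat x\|\ge(\|h_\parallel\|+\tau)\sin\theta.$$
If $\hat x\in V$, it follows that
$$\|r+h_\parallel+sh_\perp+\tau\hat x\|\ge\tfrac12\|r+h_\parallel+\tau\hat x\|.$$
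The right side is positive for $\tau>0$. For $\tau=0$ it tends to infinity, because $\|f\|\le(1+A/\sin\theta)\|r+h_\parallel\|$.

If $\hat x\notin V$, then $\|h(x)\|\ge c\|x\|^\gamma$ for a constant $c>0$, and
$$\|r+h_\parallel+sh_\perp+\tau\hat x\|\ge s\|h\|-\|r\|\to\infty.$$
So $G_s$ is proper, and for large $x$ it is not a nonpositive multiple of $x$. The linear homotopy to the identity shows that its degree is $1$.

Third, we compare parities. For any polynomial map $\mathbb C^N\to\mathbb C^N$ there is an integer $D\ge0$ such that every point outside some proper algebraic subset has exactly $D$ preimages. This is [6, Proposition 7.16] for dominant maps, and otherwise $D=0$. Apply it to $\Psi(x,s)=(G_s(x),s)$. Together with Sard's theorem, it shows that almost every real $(y,s)$ has $D$ complex preimages and is a regular value of the real map $\Psi$.

For such a pair, $y$ is a regular value of $G_s$, and the nonreal preimages come in conjugate pairs. If $G_s$ is proper, then
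$$\deg G_s\equiv\#\{x\in\mathbb R^n:G_s(x)=y\}\equiv D\pmod2.$$
Such pairs exist with $s$ in each of the two intervals considered above. Hence $\deg f\equiv D\equiv1\pmod 2$. A proper map of nonzero degree is surjective. ∎

Thus, for $h(z)=e^{i\alpha}x_2^4z$ with $0<\alpha<\pi/2$, the optimal constant for polynomial remainders jumps from $1/\sin\alpha$ at $\theta=0$ to $\infty$ at every $\theta>0$. For continuous remainders it stays finite for all $\theta<\alpha$.

The assumption $\alpha<\pi/2$ cannot be dropped from Theorem 4.1.

**Example 4.2.** On $\mathbb R^2$ let $f=h+r$, where
$$h(x)=(0,x_2^5),\qquad r(x)=x_2^2\,x+(1+x_1^2)(1,1).$$

- *Condition $(\mathrm B_\theta)$ holds for $\theta<\pi/4$.* Let $\|x\|\to\infty$ with $\hat x\to v$. If $v_2\ne0$, then $\angle(r,x)\to0$. If $v_2=0$, then $\angle(r,x)\le\angle((1,1),x)\le3\pi/4+o(1)$.
- *Condition $(\mathrm N_\kappa)$ holds for some $\kappa$.* If $\|x\|\to\infty$ with $x_2$ bounded, then $f_2\to\infty$. If $|x_2|\to\infty$ and $f_2=o(|x_2|^5)$, then $x_1^2\sim|x_2|^5$, and so $f_1\sim|x_2|^5$. Hence $\|f\|\to\infty$ and $\|h\|=O(\|f\|)$.
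- *The map has no zero.* If $f_1=0$, then $x_2^2=(1+x_1^2)/|x_1|>(1+x_1^2)^{1/2}$. So $|x_2^5+x_2^3|>1+x_1^2$, and $f_2\ne0$.

## 5 Some comparisons with related results

We first give a problem covered by Theorem 3.1 in which the hypotheses of the usual existence results fail.

**Example 5.1.** Let $K=\mathbb R^2=\mathbb C$, and put
$$f(z)=z\big[(1+i)(x_2^4-60)+(1-i)Q\big],\qquad Q=120(x_2-1)^2-59.$$
The leading term $(1+i)x_2^4z$ makes the angle $\pi/4$ with $z$ wherever it is nonzero. So $(\mathrm A_{\pi/4})$ holds.

Since $\operatorname{Im}(r/z)=-60-Q\le-1$, condition $(\mathrm B_0)$ holds. The inequality $|r|\le\sqrt2\,|f|$ follows from
$$3600\le2(x_2^4-60)^2+Q^2.$$
This is true for $|x_2|\le2$ because $2\cdot44^2>3600$, and for $|x_2|\ge2$ because $Q\ge61$. It also follows that $|f|\ge60|z|$. Theorem 3.1, with $\theta=0$ and $\kappa=\sqrt2$, shows that $f(z)=q$ has a nonempty compact solution set for every $q$.

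On the other hand, $S=\{\pm1\}$, and on the line $x_2=1$ we have $f(z)=-118z$ and $|r|>|f|$. This has the following consequences.

- The main theorem of [5], which requires $S=\emptyset$, does not apply.
- The condition $(\mathrm N_1)$ of [10] fails.
- For all fixed $q$ and $z_0$, we have $\langle f(z)-q,z-z_0\rangle\to-\infty$ along the line. So $f$ is not coercive in the sense of [3], and no constant shift of $f$ is copositive.
- The line contains an exceptional family [8], since $f(z)+118z=0$ on it.

Next we compare the two residuals. The last assertion of Theorem 3.2 does not extend to all pairs $(h,K)$ for any $\gamma\ge1$.

**Example 5.2.** Let $K=C=\mathbb R^2_+$, $\gamma\ge1$ and $a>\kappa>1$. Put
$$h(x)=a\|x\|^{\gamma-1}(x_2,\ x_1+x_2).$$
Then $S=\{(1,0)\}$ lies on the boundary, so $(\mathrm A_\omega)$ fails for $\theta=0$. Nevertheless, every $f\in\mathcal W(h)$ satisfying $(\mathrm N_\kappa)$ has a solution.

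To see this, recall that the natural map on the orthant is $\min\{x,f(x)\}$; see, for example, [4]. For large $x$ we have $f_2(x)>0$. If $f_1(x)=0$ at a large $x$, then $0<\nu_f(x)\le x_2$, and
$$\|r(x)\|\ge h_1(x)\ge ax_2>\kappa\,\nu_f(x),$$
which is impossible. So $f_1$ does not vanish on large quarter circles. It is positive at their endpoints on the $x_2$-axis, and hence on the whole of them. Thus $\langle f(x),x\rangle>0$ for large $x$, and Lemma 2.1 with $f_t=f$ and $q=0$ gives a solution.

## 6 Conclusions

For every closed convex set containing the origin and every leading term copositive on it, condition $(\mathrm A_\omega)$ decides exactly whether $(\mathrm B_\theta)$ and $(\mathrm T_\kappa)$ force solvability. For $\theta=0$ the optimal constant is $1/\sin\alpha$, read as $\infty$ when $\alpha=0$. The same answer holds for the natural residual of [10] when $S\subseteq\operatorname{int}K^\infty$ or $\gamma<1$.

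When $S$ meets the boundary and $\gamma\ge1$, the optimal constant for the natural residual can be larger, and we have not determined it. For polynomial equations, $1/\sin\alpha$ is the best constant that depends only on $\alpha$ under $(\mathrm B_0)$, while every finite constant suffices if $\alpha<\pi/2$ and $\theta>0$.
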